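# Radial-basis function networks in $L^p$, $0<p<1$: the exact condition for universal approximation on compact sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Radial Basis Function (RBF) networks in the general sense: linear combinations of units $\sigma(ax+\theta)$, where $a$ is a scalar and $\sigma:R^n\to R$ is locally integrable but need not be rotation invariant. Let $0<p<1$. We prove that these networks approximate every function in $L^p(\mu)$, for every finite measure $\mu$ with compact support, if and only if $\sigma$ is not annihilated by a product of homogeneous constant-coefficient operators, each elliptic along some subspace. For $n\ge3$ this condition is strictly weaker than the classical one for $p\ge1$. For instance, a bounded solution of the wave equation can be universal for every $p<1$, although no solution is universal for $p=1$. For continuous $\sigma$, the same condition characterizes density in $L^p(\mu)$, $1\le p<\infty$, for all purely atomic finite measures with compact support.

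*Keywords:* Universal approximation; Radial-basis function networks; Sublinear loss; Elliptic operators

## 1. Introduction

A basic question about three-layered networks is which activation functions make them universal approximators (Cybenko, 1989; Leshno, Lin, Pinkus, & Schocken, 1993; Park & Sandberg, 1991). We follow the setting of Liao, Fang, and Nuttle (2003), in which an RBF network is a function

$$\sum_{j=1}^N c_j\,\sigma(a_jx+\theta_j),\qquad c_j,a_j\in R,\quad \theta_j\in R^n,$$

with a fixed activation $\sigma:R^n\to R$.

Liao et al. state that every mildly regular non-polynomial $\sigma$ is universal on compact sets. They also state that every bounded non-polynomial $\sigma$ is universal in $L^p(\mu)$ for $1\le p<\infty$. In this generality the statements need a correction, as $\sigma(x)=\cos x_1$ shows for $n\ge2$. Their proof treats the derivatives of $\sigma$ of a given order as linearly independent.

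The correct condition for uniform approximation goes back to Schwartz (1944); see Pinkus (1996) for related results. A continuous $\sigma$ is universal on compact sets if and only if

$$P(D)\sigma\ne0\quad\text{for every non-zero homogeneous polynomial }P. \tag{1}$$

Condition (1) is also necessary for approximation in $L^p$ of a ball when $p\ge1$.

Here we determine how far (1) can be relaxed when $p<1$. Such exponents give losses that discount rare large errors. The duality arguments of the works above, and of recent extensions to other Banach spaces (Neufeld & Schmocker, 2024), cannot decide this question, because $L^p$ of a ball then has no non-zero continuous linear functional.

We show that, for locally integrable $\sigma$ and compactly supported measures, exactly one class of obstructions survives. It consists of the products of operators that are each elliptic along a subspace. The Laplacian and $(\partial_1^2+\partial_2^2)(\partial_2^2+\partial_3^2)$ belong to this class, while the wave operator $\partial_1^2+\partial_2^2-\partial_3^2$ does not. If an operator $P(D)$ of this class annihilates $\sigma$, we bound from below the error in approximating the polynomial $P$ itself, for any number of hidden nodes. If none does, the networks are universal for every concave loss of sublinear growth. For continuous $\sigma$, the same criterion gives the correct form of the $L^p(\mu)$ theorem of Liao et al., with $1\le p<\infty$, for purely atomic measures with compact support.

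The closest earlier work for $p<1$ comes from harmonic analysis. De Leeuw (1976) and Shapiro (1978) showed that a span of characters can acquire new frequencies when it is closed in $L^p$. Lemma 3 below uses the same mechanism. Aleksandrov (2007a, 2007b) studied spectral subspaces, and translation and dilation invariant subspaces, of $L^p(R^n)$. Those spaces consist of functions that are $p$-integrable on the whole space, whereas our problem is local. That $L^p$ limits of harmonic functions are harmonic follows from an inequality of Fefferman and Stein (1972). Our lower bound uses discrete mean value formulas in the spirit of Wolff (1921) and Coifman and Rochberg (1980). To our knowledge, the criterion itself is new, as is its consequence for differential equations (Corollary 1).

Section 2 fixes the terminology. Section 3 contains the theorems and their proofs, Section 4 gives examples, and Section 5 lists what remains open.

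## 2. Basic definitions and notations

Measures are finite, positive and Borel unless they are called signed. The activation $\sigma:R^n\to R$ is always Borel measurable and locally integrable. We write

$$\Sigma=\operatorname{span}\{\sigma(ax+\theta):a\in R,\ \theta\in R^n\},$$

and $\Sigma_{\mathbb C}$ for the complex span.

Let $D=(\partial_1,\dots,\partial_n)$. Differential equations are understood in the sense of distributions. If $P$ is homogeneous of positive degree and $P(D)\sigma=0$, then $P(D)g=0$ for all $g\in\Sigma$. The space of complex homogeneous polynomials of degree $k$ is denoted by $H_k$. The bilinear form $(P,q)\mapsto P(D)q$ on $H_k$ is non-degenerate, and $P(D)P>0$ for real $P\neq0$.

Let $E\ne\{0\}$ be a linear subspace of $R^n$, with orthogonal projection $\pi_E$. A real homogeneous polynomial $Q$ of positive degree is *elliptic along $E$* if

$$Q(\xi)=Q(\pi_E\xi)\ \text{ for all }\xi\in R^n,\qquad Q(\xi)\ne0\ \text{ for }\xi\in E\setminus\{0\}.$$

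An *elliptic product* is a product of one or more such polynomials. The subspace may change from factor to factor. We say that $P$ *annihilates* $f$ if $P(D)f=0$.

A *loss* is a continuous concave function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. Put

$$\rho_\mu(v)=\int\Phi(|v|)\,d\mu .$$

Then $\rho_\mu(v+w)\le\rho_\mu(v)+\rho_\mu(w)$ and $\rho_\mu(cv)\le\max(1,|c|)\rho_\mu(v)$. By Jensen's inequality, convergence in $L^1(\mu)$ implies convergence with respect to $\rho_\mu$.

The loss is *sublinear* if $\Phi(t)/t\to0$ as $t\to\infty$. It *dominates a power* if $\Phi(t)\ge ct^p$ for all $t\ge1$ and some $c,p>0$. Both properties hold for $t^p$ with $0<p<1$, and for $t/\log(e+t)$.

We call $\sigma$ *$\Phi$-universal* if $\inf_{g\in\Sigma}\rho_\mu(f-g)=0$ for every real continuous $f$ and every $\mu$ with compact support. For $\Phi(t)=t^p$, this says that $\Sigma\cap L^p(\mu)$ is dense in $L^p(\mu)$ for all such $\mu$.

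Besides the Hahn–Banach theorem and Hilbert's Nullstellensatz, we use three standard results.

* *Interior estimates.* If $Q$ is homogeneous and elliptic on $R^d$, every smooth solution of $Q(D)u=0$ satisfies $|D^\alpha u(x)|\le C_\alpha r^{-|\alpha|}\max_{|y-x|\le r}|u(y)|$. This follows by scaling from Hörmander (1983, Theorems 4.4.2 and 7.1.20).
* *Krull's theorem.* If $I$ and $\mathfrak m$ are ideals of a Noetherian ring and $P\in I+\mathfrak m^k$ for all $k$, then $hP\in I$ for some $h\in1+\mathfrak m$ (Atiyah & Macdonald, 1969, Theorem 10.17).
* *Wiener's theorem.* If $\sigma\in L^\infty(R^n)$, $v\in L^1(R^n)$ and $\sigma*v=0$, then the Fourier transform $\hat v$ vanishes on $\operatorname{supp}\hat\sigma$ (Rudin, 1991, Theorem 9.3).

## 3. Main results

We begin with the lower bound. Convolution with a test function is not continuous in $L^p$ for $p<1$, but a sum of translations with $p$-summable weights is. We construct such a sum for every elliptic product.

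**Theorem 1.** *Let $P$ be an elliptic product of degree $m$, and let $0<p<1$. Let $\mathcal S$ be the set of locally integrable solutions of $P(D)g=0$ on $R^n$.*

*(a) There is a compactly supported signed measure $\nu=\sum_jc_j\delta_{h_j}$ with $\sum_j|c_j|^p<\infty$ and the following properties. First, $\int q\,d\nu=P(D)q(0)$ for all polynomials $q$ of degree at most $m$. Second, for all $g\in\mathcal S$ and $t\in R$,*

$$T_tg(x):=\sum_jc_j\,g(x+th_j)=0\quad\text{for almost every }x.$$

*(b) There is $c>0$, depending only on $n$, $P$ and $p$, such that for every ball $B$ of radius $r$ and every $g\in\mathcal S$,*

$$\int_B|P(x)-g(x)|^p\,dx\ge c\,r^{\,n+mp}.$$

*(c) Let $\Omega$ be open and $f\in L^1_{\rm loc}(\Omega)$. If $\int_\Omega|f-g_k|^p\,dx\to0$ for some $g_k\in\mathcal S$, then $P(D)f=0$ in $\Omega$.*

**Proof.** Consider first one factor $Q$, of degree $k$ and elliptic along $E$. Identify $E$ with $R^d$, and let $B_r$ be its closed ball of radius $r$ about $0$. Let $X$ be the space of real $u\in C^\infty(E)$ for which $Q(D)u$ is constant, and denote this constant by $\ell(u)$. Every $u\in X$ solves the elliptic equation $Q(D)^2u=0$. Hence, for $0<r<s$,

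$$|\ell(u)|\le C\max_{B_{1/2}}|u|,\qquad \max_{B_r}|\nabla u|\le\frac{C}{s-r}\max_{B_s}|u|. \tag{2}$$

Put $r_j=1-2^{-j-1}$, and fix $\varepsilon>0$ with $2^d\varepsilon^p<1$. By the Hahn–Banach and Riesz theorems, $\ell$ is represented on $X$ by a signed measure $\kappa_0$ on $B_{r_0}$.

Suppose that a signed measure $\kappa_j$ on $B_{r_j}$ has been constructed. Divide this ball into at most $C'2^{jd}$ Borel sets of diameter at most $\varepsilon(r_{j+1}-r_j)/C$, where $C'$ does not depend on $j$. Move the mass of each set to one of its points, and call the resulting measure $\nu_j$. By (2),

$$\Big|\int u\,d(\kappa_j-\nu_j)\Big|\le\varepsilon\|\kappa_j\|\max_{B_{r_{j+1}}}|u|,\qquad u\in X,$$

where $\|\cdot\|$ is the total variation. So $\kappa_j-\nu_j$ agrees on $X$ with a signed measure $\kappa_{j+1}$ on $B_{r_{j+1}}$ such that $\|\kappa_{j+1}\|\le\varepsilon\|\kappa_j\|$.

On $X$ we have $\ell=\nu_0+\dots+\nu_{j-1}+\kappa_j$, and $\|\kappa_j\|\le\varepsilon^j\|\kappa_0\|$. Thus $\nu_Q=\sum_j\nu_j$ represents $\ell$. It is supported in $B_1$, and the $p$th powers of the absolute values of its weights have sum at most

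$$\sum_{j\ge0}C'2^{jd}\big(\varepsilon^j\|\kappa_0\|\big)^p<\infty.$$

Regard $\nu_Q$ as a measure on $R^n$. If $u\in C^\infty(R^n)$ and $Q(D)u=0$, then $h\mapsto u(x+th)$ solves the same equation on $E$, so

$$\int u(x+th)\,d\nu_Q(h)=0. \tag{3}$$

Since $X$ contains the real polynomials of degree at most $k$, we also have

$$\int e^{\zeta\cdot h}\,d\nu_Q(h)=Q(\zeta)+O(|\zeta|^{k+1})\qquad(\zeta\to0). \tag{4}$$

Now write $P=Q_1\cdots Q_s$ and set $\nu=\nu_{Q_1}*\dots*\nu_{Q_s}$. Its atoms satisfy $|h_j|\le s$, and $A=\sum|c_j|^p$ is finite. Multiplying the expansions (4) gives the first property in (a).

The operator $T_t$ is the composition of the $s$ operators in (3), and these commute with differentiation. If $g\in\mathcal S$ is smooth, the first operator annihilates $(Q_2\cdots Q_s)(D)g$. It therefore maps $g$ to a smooth solution of $(Q_2\cdots Q_s)(D)u=0$. By induction, $T_tg=0$. For general $g\in\mathcal S$, the series $T_tg$ converges absolutely in $L^1_{\rm loc}$ and commutes with mollification. This proves (a).

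If $U+th_j\subset U'$ for all $j$, the subadditivity of $|\cdot|^p$ gives

$$\int_U|T_tv|^p\,dx\le A\int_{U'}|v|^p\,dx. \tag{5}$$

By (a), $T_t(P-g)$ equals the constant $t^mP(D)P$ almost everywhere. Apply (5) with $U'=B$, with $U$ the concentric ball of radius $r/2$, and with $t=r/(2s)$. This proves (b).

For (c), let $\psi\in C_c^\infty(\Omega)$. Applying (5) to $f-g_k$ shows that $T_tf=0$ almost everywhere on $\operatorname{supp}\psi$ for each small $t$. Hence $\int f\,T_{-t}\psi\,dx=0$. By (a) and Taylor's formula, $t^{-m}T_{-t}\psi\to P(-D)\psi$ uniformly as $t\to0$, with supports in a fixed compact subset of $\Omega$. Therefore $\int f\,P(-D)\psi\,dx=0$. □

Thus, if an elliptic product $P$ annihilates $\sigma$, no network comes close to the target $P$. We next prove that there is no other obstruction. For this we consider complex linear spaces $V\subset C^\infty(R^n)$ with the following properties.

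* **(V1)** If $f\in V$, then $f(ax+\theta)\in V$ for all $a\in R$ and $\theta\in R^n$.
* **(V2)** $V$ contains every smooth function that is a locally uniform limit of elements of $V$.
* **(V3)** If $\xi\in R^n$, $q$ is a polynomial and $q(x)e^{i\xi\cdot x}\in V$, then $q^{\rm top}(x)e^{i\xi\cdot x}\in V$. Here $q^{\rm top}$ is the homogeneous part of $q$ of highest degree.

Let $I$ be the ideal of complex polynomials that annihilate every element of $V$. The first lemma is the classical argument behind condition (1).

**Lemma 1.** *If $V$ satisfies (V1) and (V2), then $I$ is a homogeneous ideal, and $V$ contains every entire function annihilated by $I$.*

**Proof.** Let $P=\sum P_k\in I$ with $P_k\in H_k$, and let $f\in V$. Applying $P(D)$ to $f(ax+\theta)$ at $x=0$ gives $\sum_ka^kP_k(D)f(\theta)=0$ for all $a$ and $\theta$. So each $P_k$ lies in $I$.

The Taylor polynomial

$$f_{k,\theta}(x)=\frac1{k!}\frac{d^k}{da^k}f(ax+\theta)\Big|_{a=0}$$

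is a locally uniform limit of difference quotients, so it lies in $V\cap H_k$. For $P\in H_k$ we have $P(D)f_{k,\theta}=P(D)f(\theta)$. Hence any $P\in H_k$ that annihilates $V\cap H_k$ belongs to $I$. By finite-dimensional duality, $V$ contains every $q\in H_k$ annihilated by $I\cap H_k$. If $u$ is entire and annihilated by $I$, this applies to each $u_{k,0}$. Then $u=\sum_ku_{k,0}\in V$ by (V2). □

The next lemma is the main step. It shows that (V3) forces each component of the zero set of $I$ to be a cylinder along every real vector that it contains.

**Lemma 2.** *If $V$ satisfies (V1)–(V3), then either $V$ contains all polynomials or $I$ contains an elliptic product.*

**Proof.** If $I=\{0\}$, Lemma 1 gives the first alternative. If $I$ is the whole ring, the second is trivial. Otherwise the zero set $Z\subset\mathbb C^n$ of $I$ is a proper algebraic cone containing $0$. Its finitely many irreducible components are also complex cones. Fix one of them, $Y$. We claim that

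$$Y+\mathbb C\xi=Y\qquad\text{for every }\xi\in Y\cap R^n. \tag{6}$$

Put $z=i\xi\in Y$, and let $\mathcal N$ be the space of polynomials $q$ with $q(x)e^{z\cdot x}\in V$. By repeated use of (V3), $\mathcal N$ is spanned by homogeneous polynomials. For polynomials $q$ and $P$, define

$$\Lambda_q(P)=(q(D)P)(z)=P(D)\big(q(x)e^{z\cdot x}\big)\big|_{x=0}.$$

The derivatives at $0$ of the entire function $P(D)(qe^{z\cdot x})$ are the numbers $\Lambda_q(\zeta^\alpha P)$. Since $I$ is an ideal, Lemma 1 shows that $q\in\mathcal N$ if and only if $\Lambda_q$ vanishes on $I$.

Let $\mathfrak m$ be the ideal of polynomials vanishing at $z$. Every linear functional vanishing on $\mathfrak m^k$ has the form $\Lambda_q$. Consequently, a polynomial on which all $\Lambda_q$ with $q\in\mathcal N$ vanish belongs to $I+\mathfrak m^k$ for every $k$.

Take $P\in I$ and write $P=\sum_jP_j$, where $P_j(\zeta)$ is homogeneous of degree $j$ in $\zeta-z$. If $q\in\mathcal N\cap H_l$, then $\Lambda_q(P_j)=0$ for $j\ne l$, and $\Lambda_q(P_l)=\Lambda_q(P)=0$. Thus $P_j\in I+\mathfrak m^k$ for all $j$ and $k$. By Krull's theorem, $hP_j\in I$ for some polynomial $h$ with $h(z)=1$. Since $Y$ is irreducible and contains $z$, the polynomial $P_j$ vanishes on $Y$. It follows that

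$$P\big(z+t(y-z)\big)=\sum_jt^jP_j(y)=0,\qquad y\in Y,\ t\in\mathbb C.$$

The Zariski closure of the set of points $z+t(y-z)$ therefore lies in $Z$. It contains $Y$, and it is irreducible because $\mathbb C\times Y$ is irreducible. So it equals $Y$. Dividing by $t\neq0$ gives $y+(t^{-1}-1)z\in Y$, and (6) follows because $Y$ is closed.

By (6), $L=Y\cap R^n$ is a linear subspace, and $Y$ is invariant under translation by $L+iL$. Since $Y\ne\mathbb C^n$, the space $E=L^\perp$ is non-zero. The complex linear extension of $\pi_E$ maps $Y$ into $Y$.

Choose non-zero homogeneous generators $G_j$ of the ideal of $Y$. Their degrees are positive; let $M$ be a common multiple of them. With the bar denoting conjugation of coefficients, put

$$S=\sum_j(G_j\overline{G}_j)^{M/\deg G_j},\qquad Q_Y=S\circ\pi_E .$$

The polynomial $S$ is real and homogeneous. It vanishes on $Y$, and its real zero set is exactly $L$. Hence $Q_Y$ vanishes on $Y$ and is elliptic along $E$.

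The product of the $Q_Y$ over all components vanishes on $Z$. By the Nullstellensatz, a power of this product belongs to $I$. □

The third lemma supplies (V3). It says that a sublinear loss allows a rapidly oscillating factor to be removed.

**Lemma 3.** *Let $\Phi$ be a sublinear loss, $\mu$ a measure, and $\xi\in R^n$. Let $W$ be a complex linear space of Borel functions, and let $f$ be a Borel function bounded on $\operatorname{supp}\mu$. Suppose that there are $u_\lambda\in W$, for all real $\lambda$ of large modulus, such that*

$$\int|u_\lambda-e^{i\lambda\xi\cdot x}f|\,d\mu\to0\qquad(|\lambda|\to\infty).$$

*Then $\inf_{g\in W}\rho_\mu(f-g)=0$.*

**Proof.** Let $F_M(t)=\sum_{|k|\le M}b_ke^{ikt}$, with $b_k=1-|k|/(M+1)$, be the Fejér kernel. It is non-negative, has mean $1$, and tends to $0$ almost everywhere as $M\to\infty$. For each $\varepsilon>0$ there is $A$ with $\Phi(t)\le\min(\Phi(t),A)+\varepsilon t$ for all $t\geq0$. Bounded convergence therefore gives

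$$\eta_M:=\frac1{2\pi}\int_0^{2\pi}\Phi(F_M(t))\,dt\to0 .$$

For a phase $\varphi$, put $g=-\sum_{0<|k|\le M}b_ke^{ik\varphi}u_{k\lambda}\in W$. Then

$$f-g=f\,F_M(\lambda\xi\cdot x+\varphi)+\sum_{0<|k|\le M}b_ke^{ik\varphi}\big(u_{k\lambda}-e^{ik\lambda\xi\cdot x}f\big).$$

Let $K\ge1$ bound $|f|$ on $\operatorname{supp}\mu$. By Fubini's theorem, the mean over $\varphi$ of $\rho_\mu$ of the first term is at most $K\mu(R^n)\eta_M$. For each $\lambda$, choose a phase for which this bound holds. For fixed $M$, the second term tends to $0$ in $L^1(\mu)$ as $\lambda\to\infty$, uniformly in $\varphi$. It remains to take $M$ large and then $\lambda$ large. □

We can now prove the characterization.

**Theorem 2.** *Let $\sigma:R^n\to R$ be Borel measurable and locally integrable. Let $\Phi$ be a sublinear loss that dominates a power, for example $\Phi(t)=t^p$ with $0<p<1$. The following are equivalent.*

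*(i) $\sigma$ is $\Phi$-universal.*

*(ii) There is a ball $B$ such that $\inf_{g\in\Sigma}\int_B\Phi(|f-g|)\,dx=0$ for every real polynomial $f$.*

*(iii) No elliptic product annihilates $\sigma$.*

*The implication from (iii) to (i) holds for every sublinear loss.*

**Proof.** Clearly (i) implies (ii). Since $\Phi$ dominates a power, there is $p\in(0,1)$ such that, for each $\delta>0$, we have $t^p\le\delta^p+C_\delta\Phi(t)$ for all $t\geq0$. So (ii) implies that every polynomial can be approximated in $L^p(B)$. By Theorem 1(b), this gives (iii).

Now assume (iii), and assume only that $\Phi$ is sublinear. Let $V$ be the space of complex smooth functions $f$ such that $\inf_{g\in\Sigma_{\mathbb C}}\rho_\mu(f-g)=0$ for every compactly supported $\mu$. Property (V2) is immediate. Property (V1) follows on replacing $\mu$ by its image under $x\mapsto ax+\theta$.

To verify (V3), let $qe^{i\xi\cdot x}\in V$ with $\deg q=l$. For $\lambda\ne-1$, (V1) shows that $V$ contains

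$$u_\lambda(x)=(1+\lambda)^{-l}\,q\big((1+\lambda)x\big)\,e^{i(1+\lambda)\xi\cdot x}. \tag{7}$$

With $f=q^{\rm top}e^{i\xi\cdot x}$, we have $u_\lambda-e^{i\lambda\xi\cdot x}f\to0$ locally uniformly as $|\lambda|\to\infty$. Lemma 3, with $W=V$, gives $f\in V$.

Next we show that $f=\sigma*\omega$ belongs to $V$ for every $\omega\in C_c^\infty(R^n)$. Translation is continuous in $L^1_{\rm loc}$, so Riemann sums $g_k\in\Sigma_{\mathbb C}$ for the convolution converge to $f$ in $L^1_{\rm loc}$. For compactly supported $\mu$ and any $\delta>0$, Fubini's theorem gives

$$\int_{|h|<\delta}\int|f(x+h)-g_k(x+h)|\,d\mu(x)\,dh\to0 .$$

Hence the inner integral is less than $\delta$ for some $k$ and some $|h|<\delta$. Since $f$ is uniformly continuous on compact sets, these networks $g_k(x+h)$ tend to $f$ in $L^1(\mu)$ as $\delta\to0$. Thus $f\in V$.

An elliptic product annihilating $V$ would annihilate every $\sigma*\omega$, and hence $\sigma$. By (iii) and Lemma 2, $V$ therefore contains all polynomials. Taking real parts and applying the Weierstrass theorem gives (i). □

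Sublinear growth is exactly what allows (1) to be weakened. Indeed, let $P$ be any non-zero real homogeneous polynomial of positive degree with $P(D)\sigma=0$. Take $\psi\in C_c^\infty(B)$ with integral $1$. Then $\int(P-g)\,P(-D)\psi\,dx=P(D)P>0$ for every $g\in\Sigma$, so

$$\int_B|P-g|\,dx\ge c>0\qquad\text{for all }g\in\Sigma. \tag{8}$$

A loss that is not sublinear satisfies $\Phi(t)\ge c't$ with $c'>0$, so (8) excludes $\Phi$-universality. Inequality (8) also shows what the approximation costs when $p<1$. If $\int_B|P-g|^p\,dx\le\varepsilon$, then the essential supremum of $|P-g|$ on $B$ is at least $(c/\varepsilon)^{1/(1-p)}$.

The same proof gives a dichotomy for differential equations.

**Corollary 1.** *Let $P\neq0$ be a real homogeneous polynomial of positive degree, let $\Omega$ be a non-empty bounded open set, and let $0<p<1$. If $P$ is not an elliptic product, the polynomial solutions of $P(D)u=0$ are dense in $L^p(\Omega)$. If $P$ is an elliptic product, every locally integrable function in their $L^p(\Omega)$ closure solves the equation.*

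**Proof.** The second statement follows from Theorem 1(c). For the first, define $V$ as in the preceding proof, with the polynomial solutions in place of $\Sigma$. Properties (V1)–(V3) hold as before. If density fails, Lemma 2 gives an elliptic product $G$, of degree $k$ say, that annihilates all polynomial solutions.

The solutions in $H_k$ form the annihilator of the multiples of $P$ in $H_k$. By duality, $P$ divides $G$. Each real irreducible factor of $P$ then divides a polynomial that is elliptic along some $E$. Such a factor is homogeneous, depends only on $\pi_E\xi$, and has no zero in $E\setminus\{0\}$. So $P$ is an elliptic product. □

Elliptic products also govern the usual range of exponents when the inputs take only countably many values.

**Theorem 3.** *Let $\sigma$ be continuous and let $1\le p<\infty$. Then $\Sigma$ is dense in $L^p(\mu)$ for every purely atomic $\mu$ with compact support if and only if no elliptic product annihilates $\sigma$.*

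**Proof.** Suppose that an elliptic product $P$ annihilates $\sigma$. Take $\nu$ from Theorem 1(a), with exponent $1/2$. For $g\in\Sigma$, the function $T_1g$ is continuous and vanishes almost everywhere, so $\int g\,d\nu=0$. Therefore $\int|P-g|\,d|\nu|\ge P(D)P>0$. By Hölder's inequality, density fails for $\mu=|\nu|$.

Conversely, suppose that no elliptic product annihilates $\sigma$. Let $V$ consist of the smooth functions that lie in the $L^p(\mu)$ closure of $\Sigma_{\mathbb C}$ for every purely atomic $\mu$ with compact support. Properties (V1) and (V2) hold as before. Each $\sigma*\omega$ lies in $V$, since its Riemann sums converge locally uniformly.

Given such a measure $\mu$ and $\xi\in R^n$, Dirichlet's simultaneous approximation theorem and a diagonal choice give $\lambda_k\to\infty$ with $e^{i\lambda_k\xi\cdot x}\to1$ at every atom $x$. The functions $u_{\lambda_k}$ in (7) then converge boundedly on the atoms to $q^{\rm top}e^{i\xi\cdot x}$. This proves (V3). By Lemma 2, $V$ contains all polynomials, and density follows. □

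Finally, we give a sufficient condition for bounded activations that does not require compact support.

**Theorem 4.** *Let $\sigma$ be bounded and continuous. Suppose that there is a smooth curve $\gamma:(-\delta,\delta)\to\operatorname{supp}\hat\sigma$ such that $\gamma(0),\gamma'(0),\dots,\gamma^{(n-1)}(0)$ are linearly independent. Then $\Sigma$ is dense in $L^p(\mu)$ for every finite measure $\mu$ on $R^n$ and every $0<p<1$.*

**Proof.** Let $\Gamma$ be the set of $\xi\in R^n$ such that $e^{i\xi\cdot x}$ lies in the $L^p(\mu)$ closure of $\Sigma_{\mathbb C}$ for every finite $\mu$. It is invariant under multiplication by real scalars.

We first show that $\operatorname{supp}\hat\sigma\subset\Gamma$. Suppose that $w\in L^\infty(\mu)$ satisfies $\int\sigma(x+\theta)w(x)\,d\mu(x)=0$ for all $\theta$. Apply Wiener's theorem to the convolution of a Gaussian with the reflection of $w\mu$. It gives $\int e^{i\xi\cdot x}w\,d\mu=0$ for $\xi\in\operatorname{supp}\hat\sigma$. By the Hahn–Banach theorem, these exponentials lie in the $L^1(\mu)$ closure of $\Sigma_{\mathbb C}$, and hence in its $L^p(\mu)$ closure.

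Next, let $\beta$ be a smooth curve in $\Gamma$. Then $\lambda\beta(s+1/\lambda)=\lambda\beta(s)+\beta'(s)+o(1)$ as $|\lambda|\to\infty$. Take $W$ to be the span of the exponentials with frequencies in $\Gamma$. By dominated convergence, Lemma 3 applies with

$$u_\lambda=e^{i\lambda\beta(s+1/\lambda)\cdot x},\qquad \xi=\beta(s),\qquad f=e^{i\beta'(s)\cdot x}.$$

So $\beta'$ is also a curve in $\Gamma$. The same is then true of $\beta'+b\beta=e^{-bs}(e^{bs}\beta)'$ for every real $b$.

It follows that $\Gamma$ contains $(q(d/ds)\gamma)(0)$ whenever $q$ is a real polynomial of degree $n-1$ with distinct real roots. These $q$ form a non-empty open set among the polynomials of degree at most $n-1$. By the independence assumption, $\Gamma$ has an interior point. Every vector is the derivative of a curve through that point, so $\Gamma=R^n$. The exponentials span a dense subspace of $L^1(\mu)$, by uniqueness of Fourier transforms, and hence of $L^p(\mu)$. Taking real parts completes the proof. □

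## 4. Examples

In this section, universality refers to all compactly supported measures unless stated otherwise.

### 4.1. Cases in which the exponent does not matter

Every non-constant real homogeneous polynomial in at most two variables is a product of linear forms and definite quadratic forms. It is therefore an elliptic product. So for $n\le2$, condition (1) cannot be relaxed for any $p>0$.

The same is true of rotation invariant activations in any dimension. Suppose that a real $P\in H_m\setminus\{0\}$ annihilates such a $\sigma$. Averaging $P^2$ over the orthogonal group gives $\Delta^m\sigma=0$; compare Choquet and Deny (1944). Then $\sigma$ agrees almost everywhere with an analytic function, whose Taylor series in $|x|^2$ must terminate. Hence a rotation invariant activation satisfies (1) unless it is almost everywhere a polynomial. This confirms the conclusion of Liao et al. on compact sets for their example $e^{|x|}$.

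### 4.2. Three and more dimensions

Let $\gamma(s)=(\cos s,\sin s,1)$, and consider on $R^3$ the activations

$$\sigma_1(x)=\frac1{2\pi}\int_0^{2\pi}\cos(\gamma(s)\cdot x)\,ds=J_0\Big(\sqrt{x_1^2+x_2^2}\Big)\cos x_3,$$

$$\sigma_2(x)=\int_0^{2\pi}|\gamma(s)\cdot x|\,ds,\qquad \sigma_3(x)=|x_3|e^{x_1}\cos x_2+|x_1|e^{x_2}\cos x_3,$$

where $J_0$ is the Bessel function. The first two solve the wave equation $(\partial_1^2+\partial_2^2-\partial_3^2)\sigma=0$. By (8), neither is universal for any $p\ge1$.

The function $\sigma_1$ is bounded and analytic, and its Fourier transform has support equal to the two circles $\pm\gamma$. By Theorem 4, its networks are dense in $L^p(\mu)$ for every $0<p<1$ and every finite $\mu$, with or without compact support.

The function $\sigma_2$ is a norm, so its units are multiples of the distances to their centers, or constants. The Fourier transform of $\partial_3^2\sigma_2$ is a positive multiple of the image of $dr\,ds$ under $(r,s)\mapsto r\gamma(s)$. Any homogeneous polynomial annihilating $\sigma_2$ must therefore vanish on the circle $\gamma$. The real zeros of an elliptic product form a finite union of proper subspaces, which meets this circle in finitely many points. By Theorem 2, $\sigma_2$ is universal for every $0<p<1$.

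The function $\sigma_3$ is not smooth, so it solves no homogeneous constant-coefficient equation that is elliptic on all of $R^3$. It is nevertheless annihilated by the elliptic product $(\xi_1^2+\xi_2^2)(\xi_2^2+\xi_3^2)$. For every $p>0$, its networks stay at positive distance from $(x_1^2+x_2^2)(x_2^2+x_3^2)$ in $L^p$ of every ball.

For any $n\ge3$, the activation

$$\sigma_4(x)=\int_{-1}^1\cos(x_1+sx_2+\dots+s^{n-1}x_n)\,ds$$

satisfies $\partial_1\partial_3\sigma_4=\partial_2^2\sigma_4$ and the hypothesis of Theorem 4. It is universal for every $0<p<1$ and for no $p\ge1$. Thus condition (iii) of Theorem 2 is strictly weaker than (1) exactly when $n\ge3$.

## 5. Conclusion

For locally integrable activations and compactly supported measures, RBF networks are universal in $L^p$, $0<p<1$, exactly when no elliptic product annihilates the activation. The criterion is the same for every sublinear concave loss that dominates a power. For continuous activations, it also decides universality for $1\le p<\infty$ over purely atomic measures with compact support.

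Three questions remain open. For measures without compact support, Theorem 4 gives only a sufficient condition. We have not determined the criterion for losses such as $\log(1+t)$, which dominate no power. Finally, our density proofs give no bound on the number of hidden nodes.
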